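\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\probm}{\mathbb{P}}
\newcommand{\expv}{\mathbb{E}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\pv}{\mathbf{v}}
\newcommand{\rv}{\mathbf{u}}
\newcommand{\lin}{\mathtt{in}}
\newcommand{\lout}{\mathtt{out}}
\newcommand{\eps}{\varepsilon}
\newcommand{\condexpv}[2]{\expv\left({#1}\mid{#2}\right)}

\title{A Counting Proof of Almost-Sure Termination for Loops with Supermartingale Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We revisit a theorem of Huang, Fu and Chatterjee: a single probabilistic while loop with a difference-bounded supermartingale map terminates almost surely, and runs for $k$ steps with probability $\mathcal{O}(1/\sqrt{k})$.
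First, we give a short proof that counts the visits of a supermartingale to small intervals. It uses only first moments, a telescoping sum and Markov's inequality.
Second, the proof does not need difference-boundedness, so it improves their bound for general supermartingale maps from $\mathcal{O}(k^{-1/6})$ to the optimal $\mathcal{O}(1/\sqrt{k})$.
Finally, the same count replaces the Central Limit Theorem in their result on incremental loops with a linear progress function and finite-variance samples, and gives the tail bound $\mathcal{O}(1/\sqrt{k})$ there too.
\end{abstract}

\section{Introduction}\label{sect:introduction}

\noindent{\em Probabilistic Programs.}
A program that draws random samples defines a Markov chain, usually with infinitely many states. A common way to analyse it is to assign a real number to each state so that the resulting process is a supermartingale. This property can be checked one step at a time.

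\smallskip\noindent{\em Termination Problems.}
Let $T$ be the running time of a program. The program terminates \emph{almost surely} if $\probm(T<\infty)=1$. The symmetric random walk shows that this can happen while $\expv(T)=\infty$. The speed of termination is then measured by the \emph{tail probabilities} $\probm(T\ge k)$.

\smallskip\noindent{\em Previous Results.}
Three lines of work form the background of this paper.
\begin{compactitem}
\item \emph{Strict decrease.} A non-negative supermartingale that loses a fixed amount in expectation at each step before termination certifies $\expv(T)<\infty$~\cite{Foster,CS,FH}. It is called a \emph{ranking} supermartingale.
\item \emph{No strict decrease, without tail bounds.} The rules of~\cite{MMKK,MS} certify almost-sure termination by a supermartingale together with a progress condition.
\item \emph{No strict decrease, with tail bounds.} Huang, Fu and Chatterjee~\cite{HFC} (see also~\cite{CF}) require the expected \emph{absolute} change in each step to be bounded away from zero. They call the certificate a \emph{supermartingale map}. Their main theorem~\cite[Theorem~1]{HFC} gives $\probm(T\ge k)\in\mathcal{O}(1/\sqrt{k})$ if the map also has bounded differences, and they obtain $\mathcal{O}(k^{-1/6})$ otherwise. For a class of loops with independent increments, they prove almost-sure termination by a separate argument based on the Central Limit Theorem (CLT).
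\end{compactitem}

\smallskip\noindent{\em Our Contributions.}
We work with single while loops over integer variables, as in~\cite{HFC}. All our results come from one observation: the supermartingale, truncated at a level $a$, behaves like a \emph{ranking} supermartingale whenever the original process is just above $a$.
\begin{compactitem}
\item {\em A Short Proof.} We prove \cite[Theorem~1]{HFC} in full, with an explicit bound valid for every $k\ge1$. The whole proof consists of Lemma~\ref{lem:window}, the count~(\ref{eq:count}), and a check of definitions (Theorem~\ref{thm:main}).
\item {\em Unbounded Differences.} The same proof covers every supermartingale map. Hence $\mathcal{O}(k^{-1/6})$ improves to $\mathcal{O}(1/\sqrt{k})$ with no further work.
\item {\em Removing the CLT.} We extend the count to supermartingales whose last step may fall below zero, provided their downward steps are dominated by a square-integrable random variable. This gives the CLT-based theorem of~\cite{HFC}, under the same finite-variance assumption, together with a tail bound (Theorem~\ref{thm:incremental}).
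\end{compactitem}

\smallskip\noindent{\em Closest Related Work.}
The simplest earlier proof of such a bound that we know is that of Levin, Peres and Wilmer~\cite[Proposition~17.20]{LPW}, for bounded differences and conditional variance bounded below. We keep their split into low and high values at a height of order $\sqrt{k}$. The work lies in the low values. There they use an exit time, a quadratic submartingale, optional stopping and an overshoot estimate, all of which Lemma~\ref{lem:window} makes unnecessary for the main theorem. Section~\ref{sect:related} gives a fuller comparison and the origins of the ingredients.

\section{Preliminaries}\label{sect:preliminaries}

We fix notation and then recall the program model of~\cite{HFC}.

\subsection{Basic Notations and Concepts}

We write $\Nset=\{1,2,\dots\}$, $\Nset_0=\Nset\cup\{0\}$, $x\wedge y=\min\{x,y\}$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The indices $n$ and $j$ range over $\Nset_0$, and $\mathbf{1}_A$ is the indicator of an event $A$. Relations between random variables are meant almost surely (a.s.).

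\smallskip\noindent{\bf Supermartingales and Stopping Times.}
Fix a filtration $\{\Fil_n\}$. A \emph{supermartingale} is a sequence of integrable, $\Fil_n$-measurable random variables $X_n$ with $\condexpv{X_{n+1}}{\Fil_n}\le X_n$. In particular, $\expv(X_n)\le\expv(X_0)$. A \emph{stopping time} is a random variable $T$ with values in $\Nset_0\cup\{\infty\}$ such that $\{T>n\}\in\Fil_n$ for all $n$.

\smallskip\noindent{\bf The LBCAD Condition.}
Let $\delta>0$ and let $T$ be a stopping time. A supermartingale $\{X_n\}$ satisfies \emph{$\delta$-LBCAD until $T$} if, for all $n$,
\[
\condexpv{|X_{n+1}-X_n|}{\Fil_n}\ge\delta\quad\text{on the event }\{T>n\}.
\]
The acronym is from~\cite{HFC} and stands for ``lower bound on conditional absolute difference''.

\subsection{The Syntax and Semantics of Single While Loops}

\noindent{\bf The Syntax.}
A \emph{single while loop} $P$ has the form
\[
\textbf{while}~\phi~\textbf{do}~Q~\textbf{od},
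\]
where the guard $\phi$ is a predicate on valuations $\pv\in\Zset^d$ of the program variables and the body $Q$ contains no loop. In each iteration, $Q$ reads a fresh random vector $\rv\in\Zset^s$. Its coordinates, the \emph{sampling variables}, are independent and have fixed distributions. The body then replaces $\pv$ by $F(\pv,\rv)$, for a function $F:\Zset^d\times\Zset^s\to\Zset^d$.

\smallskip\noindent{\bf The Semantics.}
Let $\rv_0,\rv_1,\dots$ be independent copies of $\rv$, and let $\Fil_n$ be generated by $\rv_0,\dots,\rv_{n-1}$. The run from a given valuation $\pv_0$ starts at the location $\ell_0=\lin$ and proceeds by
\[
(\ell_{n+1},\pv_{n+1})=
\begin{cases}
(\lin,F(\pv_n,\rv_n)) & \text{if }\ell_n=\lin\text{ and }\pv_n\models\phi,\\
(\lout,\pv_n) & \text{otherwise.}
\end{cases}
\]
The \emph{termination time} of $P$ is the stopping time $T=\min\{n\mid\ell_n=\lout\}$, with $\min\emptyset=\infty$. If $\pv_0\not\models\phi$, then $T=1$.

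\section{Supermartingale Based Approach by Counting}\label{sect:main}

We begin with a tail bound for supermartingales and then apply it to loops.

\begin{proposition}[Non-negative Supermartingales]\label{prop:main}
Let $\{X_n\}$ be a non-negative supermartingale that satisfies $\delta$-LBCAD until a stopping time $T$. Then for all $k\in\Nset$,
\[
\probm(T\ge k)\le\frac{12\,\expv(X_0)}{\delta\sqrt{k}}.
\]
In particular, $\probm(T<\infty)=1$.
\end{proposition}

Taking $T=\min\{n\mid X_n\le0\}$ gives both Proposition~1 and Proposition~2 of~\cite{HFC}, the latter with exponent $1/2$ in place of $1/6$.

\smallskip\noindent{\em Key Proof Ideas.}
Cut $[0,\infty)$ into \emph{windows} of width $\delta/4$. Each visit to the window starting at $a$ lowers $X_n\wedge a$ by at least $\delta/4$ in expectation. So each window receives $\mathcal{O}(1)$ visits on average before time $T$. The lowest $m$ windows thus account for $\mathcal{O}(m)$ of the first $k$ steps, and by Markov's inequality the higher ones account for $\mathcal{O}(k/m)$. We take $m\approx\sqrt{k}$.

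\smallskip
For the full proof, put $\eps:=\delta/4$ and
\[
A_n(a):=\{T>n\text{ and }a\le X_n<a+\eps\}\in\Fil_n,\qquad
V_k(a):=\sum_{n<k}\probm(A_n(a)).
\]

\begin{lemma}[Visits to a Window]\label{lem:window}
Let $\{X_n\}$ be a supermartingale that satisfies $\delta$-LBCAD until $T$. Then for all $a\in\Rset$ and $k\in\Nset$,
\[
\eps\cdot V_k(a)\le\expv(X_0\wedge a)-\expv(X_k\wedge a).
\]
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:step}
\condexpv{X_{n+1}\wedge a}{\Fil_n}\le (X_n\wedge a)-\eps\cdot\mathbf{1}_{A_n(a)}.
\end{equation}
The left side is at most $a$, and also at most $\condexpv{X_{n+1}}{\Fil_n}\le X_n$. This proves~(\ref{eq:step}) outside $A_n(a)$. On $A_n(a)$ we have $a\le X_n$, so
\[
X_{n+1}\wedge a\le X_{n+1}\wedge X_n=\tfrac12\bigl(X_{n+1}+X_n-|X_{n+1}-X_n|\bigr).
\]
There, by the supermartingale property and LBCAD, the left side of~(\ref{eq:step}) is at most $X_n-2\eps<a-\eps=(X_n\wedge a)-\eps$. Now take expectations in~(\ref{eq:step}) and sum over $n<k$.\qed
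\end{proof}

\begin{proof}[of Proposition~\ref{prop:main}]
Let $B:=\expv(X_0)$. As the process is non-negative, Lemma~\ref{lem:window} and Markov's inequality give
\begin{equation}\label{eq:two}
V_k(a)\le\frac{B}{\eps}\quad(a\ge0),\qquad\quad
\probm(X_n\ge t)\le\frac{B}{t}\quad(t>0,\ n<k).
\end{equation}
When $T>n$, the value $X_n$ lies in one of the windows $[j\eps,(j+1)\eps)$ with $j<m$, or is at least $m\eps$. With $m:=\lceil\sqrt{k}\,\rceil\le2\sqrt{k}$ we get
\begin{equation}\label{eq:count}
\begin{aligned}
k\cdot\probm(T\ge k)\le\sum_{n<k}\probm(T>n)
&\le\sum_{j<m}V_k(j\eps)+\sum_{n<k}\probm(X_n\ge m\eps)\\
&\le\frac{B}{\eps}\Bigl(m+\frac{k}{m}\Bigr)\le\frac{12\,B\sqrt{k}}{\delta}.
\end{aligned}
\end{equation}
Dividing by $k$ gives the bound, and letting $k\to\infty$ gives $\probm(T=\infty)=0$.\qed
\end{proof}

\noindent{\em Optimality.}
As noted in~\cite[Example~2]{HFC}, the exponent $1/2$ cannot be raised.

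\begin{example}
The symmetric $\pm1$ walk, started at $1$ and stopped at the time $T$ when it hits $0$, satisfies the hypotheses with $\delta=1$. For this walk, $\probm(T>2n)=\binom{2n}{n}4^{-n}\sim1/\sqrt{\pi n}$ (see \cite[Vol.~I, Chapter~III]{Feller}).\qed
\end{example}

We turn to a single while loop $P$. The following is \cite[Definition~1]{HFC}, with sums over samples written as expectations.

\begin{definition}[Supermartingale Maps]
A function $h:\{\lin,\lout\}\times\Zset^d\to\Rset$ is a \emph{supermartingale map} for $P$ with parameter $\delta>0$ if:
\begin{compactitem}
\item[(D1)] $h(\lout,\pv)=0$ for all $\pv$;
\item[(D2)] whenever $\pv\models\phi$, we have $h(\lin,\pv)\ge\delta$ and, a.s., $h(\lin,F(\pv,\rv))\ge\delta$;
\item[(D3)] whenever $\pv\models\phi$, the change $G:=h(\lin,F(\pv,\rv))-h(\lin,\pv)$ satisfies $\expv(G)\le0$ and $\expv(|G|)\ge\delta$.
\end{compactitem}
\end{definition}

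Theorem~1 of~\cite{HFC} assumes a further condition (D4), \emph{difference-boundedness}, which bounds the one-step changes of $h$ by a constant. The next theorem reaches the same conclusion whether or not (D4) holds.

\begin{theorem}[Soundness]\label{thm:main}
Let $P$ be a single while loop that has a supermartingale map $h$ with parameter $\delta$. From every initial valuation $\pv_0$, the loop terminates almost surely and $\probm(T\ge k)\in\mathcal{O}(1/\sqrt{k})$. More precisely, $T=1$ if $\pv_0\not\models\phi$, and otherwise
\[
\probm(T\ge k)\le\frac{12\,h(\lin,\pv_0)}{\delta\sqrt{k}}\qquad\text{for all }k\in\Nset.
\]
\end{theorem}

\begin{proof}
Assume $\pv_0\models\phi$ and put $X_n:=h(\ell_n,\pv_n)$. If $T>n$, then $\ell_n=\lin$, and either $n=0$ or $\pv_n=F(\pv_{n-1},\rv_{n-1})$ with $\pv_{n-1}\models\phi$. Hence $X_n\ge\delta$ on $\{T>n\}$ by (D2). There are three cases for the next step.
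\begin{compactitem}
\item If $T\le n$, then $X_{n+1}=X_n=0$ by (D1).
\item If $T>n$ and $\pv_n\not\models\phi$, then $X_{n+1}-X_n=-X_n\le-\delta$.
\item If $T>n$ and $\pv_n\models\phi$, then, as $\rv_n$ is independent of $\Fil_n$, (D3) gives $\condexpv{X_{n+1}}{\Fil_n}\le X_n$ and $\condexpv{|X_{n+1}-X_n|}{\Fil_n}\ge\delta$.
\end{compactitem}
Thus $X_n\ge0$ and, by induction, $\expv(X_n)\le h(\lin,\pv_0)<\infty$. So $\{X_n\}$ is a non-negative supermartingale that satisfies $\delta$-LBCAD until $T$, and Proposition~\ref{prop:main} applies.\qed
\end{proof}

This completes the proof of the main theorem. The next example has unbounded differences.

\begin{example}
Let $r$ be uniform on $\{-1,1\}$ and consider
\[
\textbf{while}~x\ge1~\textbf{do}~x:=x+r\cdot\lfloor\sqrt{x}\rfloor~\textbf{od}.
\]
The function with $h(\lin,x)=x+1$ and $h(\lout,x)=0$ is a supermartingale map with $\delta=1$, because $1\le\lfloor\sqrt{x}\rfloor\le x$ for $x\ge1$. In \cite[Example~5]{HFC} this map yields the bound $\mathcal{O}(k^{-1/6})$. Theorem~\ref{thm:main} yields $\probm(T\ge k)\le12(x_0+1)/\sqrt{k}$ from every initial value $x_0\ge1$.\qed
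\end{example}

\section{Replacing the Central Limit Theorem}\label{sect:signed}

When samples have unbounded range, the last step of a natural supermartingale may fall arbitrarily far below zero. LBCAD alone then no longer forces termination~\cite[Example~3]{HFC}. Under a tail condition on the downward steps, however, Lemma~\ref{lem:window} also bounds the expected depth of the fall.

\begin{proposition}[Supermartingales with Overshoot]\label{prop:signed}
Let $\{X_n\}$ be a supermartingale with $X_0\ge0$ that satisfies $\delta$-LBCAD until a stopping time $T$. Let $W\ge0$ be a random variable with $\expv(W^2)<\infty$. Suppose that for all $n$:
\begin{compactenum}
\item $X_n\ge0$ on $\{T>n\}$, and $X_{n+1}=X_n$ on $\{T\le n\}$;
\item $\probm(X_n-X_{n+1}>t\mid\Fil_n)\le\probm(W>t)$ for all $t\ge0$.
\end{compactenum}
Then there is a constant $b\ge0$, depending only on $\delta$ and the distribution of $W$, such that for all $k\in\Nset$,
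\[
\probm(T\ge k)\le\frac{24\,(\expv(X_0)+b)}{\delta\sqrt{k}}.
\]
\end{proposition}

\begin{proof}
Keep the notation $\eps$, $A_n(a)$, $V_k(a)$. Fix $k$ and put $B:=\expv(X_0)+\expv(X_k^-)$, which is finite. We check~(\ref{eq:two}) for this $B$. The first estimate follows from Lemma~\ref{lem:window}, since $X_k\wedge a\ge-X_k^-$ for $a\ge0$. By condition~1, $X_n^-$ is non-decreasing in $n$, so $\expv(X_n^+)=\expv(X_n)+\expv(X_n^-)\le B$ for $n<k$. Markov's inequality gives the second estimate. The count~(\ref{eq:count}) uses only~(\ref{eq:two}) and $X_n\ge0$ on $\{T>n\}$. Hence
\begin{equation}\label{eq:signed}
\probm(T\ge k)\le\frac{12\,B}{\delta\sqrt{k}}.
\end{equation}

It remains to bound $B$. The function $g(t):=\expv((W-t)^+)$ is finite and non-increasing, and $\int_0^\infty g(t)\,\mathrm{d}t=\expv(W^2)/2<\infty$. So $\sum_j g(j\eps)$ converges, and we can choose a multiple $b\ge0$ of $\eps$ with
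\[
\sum_{j\ge0}g(b+j\eps)\le\frac{\eps}{2}.
\]
If $X_k<0$, then $1\le T\le k$ and $X_k=X_T$. Thus for $n=T-1$ and some $j$, the event $A_n(j\eps)$ occurs and $X_k^-=-X_{n+1}\le X_n-X_{n+1}-j\eps$. In all cases, therefore,
\[
X_k^-\le b+\sum_{j\ge0}\sum_{n<k}\mathbf{1}_{A_n(j\eps)}\cdot(X_n-X_{n+1}-b-j\eps)^+.
\]
Integrating condition~2 over $t\ge b+j\eps$ shows that the term with indices $j,n$ has expectation at most $\probm(A_n(j\eps))\cdot g(b+j\eps)$. With~(\ref{eq:two}) this gives
\[
\expv(X_k^-)\le b+\sum_{j\ge0}V_k(j\eps)\cdot g(b+j\eps)\le b+\frac{B}{2}.
\]
Hence $B\le2(\expv(X_0)+b)$, and~(\ref{eq:signed}) finishes the proof.\qed
\end{proof}

\noindent{\em Incremental Loops.}
The body of an \emph{incremental} loop acts by $F(\pv,\rv)=\pv+\mathbf{A}\rv$ for a constant integer matrix $\mathbf{A}$. We assume that the sampling variables have finite variance, as the CLT argument does~\cite[Lemma~1]{HFC}. The certificate is that of \cite[Definition~2]{HFC}.

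\begin{definition}[Linear Progress Functions]
A function $h:\Zset^d\to\Rset$ is a \emph{linear progress function} for an incremental loop if:
\begin{compactitem}
\item[(L1)] $h(\pv)=\mathbf{a}^{\mathrm{T}}\pv+c$ for fixed $\mathbf{a}\in\Rset^d$ and $c\in\Rset$;
\item[(L2)] $h(\pv)>0$ whenever $\pv\models\phi$;
\item[(L3)] $D:=\mathbf{a}^{\mathrm{T}}\mathbf{A}\rv$ has non-positive mean and positive variance.
\end{compactitem}
\end{definition}

The termination claim in the next theorem is \cite[Theorem~3]{HFC}.

\begin{theorem}[Soundness]\label{thm:incremental}
Let $P$ be an incremental single while loop whose sampling variables have finite variance. If $P$ has a linear progress function $h$, then from every initial valuation it terminates almost surely and $\probm(T\ge k)\in\mathcal{O}(1/\sqrt{k})$.
\end{theorem}

\begin{proof}
We may assume $\pv_0\models\phi$. Put $X_n:=h(\pv_n)$ and $T':=\min\{n\mid\pv_n\not\models\phi\}$, so that $X_0>0$ and $T=T'+1$. By (L2), $X_n>0$ on $\{T'>n\}$. By (L1),
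\[
X_{n+1}-X_n=\mathbf{1}_{\{T'>n\}}\cdot\mathbf{a}^{\mathrm{T}}\mathbf{A}\rv_n,
\]
where the last factor is independent of $\Fil_n$ and distributed as $D$. By (L3), $\{X_n\}$ is a supermartingale and $\delta:=\expv(|D|)>0$. So Proposition~\ref{prop:signed} applies to $T'$ with this $\delta$ and $W:=|D|$.\qed
\end{proof}

\section{Extensions}\label{sect:extensions}

\noindent{\em Branching and Non-determinism.}
The CLT argument needs independent increments, and its extension to non-determinism is left open in~\cite[Section~5]{HFC}. Proposition~\ref{prop:signed} has no independence hypothesis, so it covers loops such as the following.

\begin{example}
Let $r_1,r_2$ have non-positive mean and finite positive variance, and consider
\[
\textbf{while}~x\ge1~\textbf{do}~\textbf{if}~\star~\textbf{then}~x:=x+r_1~\textbf{else}~x:=x+r_2~\textbf{fi}~\textbf{od}.
\]
A scheduler resolves $\star$ from the whole past, before the samples of the current iteration are drawn. Start from $x_0\ge1$, let $X_n$ be the value of $x$ after $n$ steps, and stop when the guard fails. Proposition~\ref{prop:signed} applies with $\delta=\min\{\expv(|r_1|),\expv(|r_2|)\}$ and $W=|r_1|+|r_2|$. The loop therefore terminates almost surely, with one bound $\mathcal{O}(1/\sqrt{k})$ for all such schedulers.\qed
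\end{example}

\section{Related Works}\label{sect:related}

We compare the proof with the two earlier methods and then credit its ingredients.

\smallskip\noindent{\em Exponential-Martingale Approach.}
The proof in~\cite{HFC,CF} turns $e^{-tX_n}$ into a martingale by dividing by a product of conditional expectations. It estimates the factors by power series, which needs bounded differences, and then uses optional stopping and a limit. For unbounded differences the analysis is repeated on $X_n\wedge M$. Two facts behind Lemma~\ref{lem:window} already occur in that second proof: truncation preserves supermartingales, and LBCAD forces an expected downward movement of at least $\delta/2$. There the truncation is made at one high level, to restore bounded differences. We truncate just below the current value, where the two facts combine into a strict expected decrease.

\smallskip\noindent{\em Quadratic Approach.}
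Levin, Peres and Wilmer~\cite[Proposition~17.20]{LPW} consider a non-negative supermartingale started at $x_0$, with bounded differences and with conditional variance at least $\sigma^2$ before $T$. They prove $\probm(T>k)\le4x_0/(\sigma\sqrt{k})$ for large $k$. They stop the process when it passes a high level and apply optional stopping twice: to the process itself, and to a compensated quadratic function of it. Bounded differences control the overshoot at that level. Quadratic potentials are also used in drift analysis~\cite{GKK}.

LBCAD does not imply a variance bound (consider a deterministic countdown), so that argument needs some adaptation to give \cite[Theorem~1]{HFC}. In the other direction, differences bounded by $c$ and variance at least $\sigma^2$ imply LBCAD with $\delta=\sigma^2/c$. So Proposition~\ref{prop:main} recovers their rate, though with a larger constant. Its proof needs no auxiliary stopping time, no second moment and no overshoot estimate.

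\smallskip\noindent{\em Occupation Times.}
The telescoping sum in Lemma~\ref{lem:window} is the usual argument for ranking supermartingales~\cite{Foster,FH}. The lemma is an elementary discrete analogue of the bound on expected local time given by Tanaka's formula (see~\cite{Bjork}), and a relative of Doob's upcrossing inequality~\cite[Chapter~11]{Williams}. Summing expected visits over a range of positions goes back at least to the recurrence proof of Chung and Ornstein~\cite{CO}. Neri and Powell~\cite[Appendix~A]{NP} count crossings of equal subintervals to quantify supermartingale convergence. Our contribution is the use of the one-step inequality~(\ref{eq:step}) to obtain the optimal tail bound directly from LBCAD.

\smallskip\noindent{\em Random Walks.}
For independent, identically distributed steps with mean zero and finite positive variance, the first-passage rate $1/\sqrt{k}$ is classical; see \cite[Vol.~II]{Feller}, and~\cite{DW} for a treatment using martingales and expected overshoots. Bounding an overshoot through expected numbers of visits is standard in renewal theory. We therefore do not claim the rate in Theorem~\ref{thm:incremental} as a new fact about random walks. The purpose of Section~\ref{sect:signed} is to derive it from the same lemma as the main theorem.

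\section{Conclusion}

We proved the soundness of supermartingale maps for single while loops, with the optimal tail bound $\mathcal{O}(1/\sqrt{k})$, by counting visits to windows of fixed width. The count shows that difference-boundedness can be dropped without weakening the rate. With one more estimate, it also covers incremental loops with a linear progress function and finite-variance samples. Both soundness theorems of~\cite{HFC} thus follow from a single first-moment lemma.

\end{document}
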